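# Weight Summarization on Acyclic Networks: Matching the Best Sample-and-Route Plan at a Tight Logarithmic Cost

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weighted keys are observed at $N$ sources of a directed acyclic network with link capacities, and a collector needs unbiased estimates of the weight of arbitrary sets of keys. A planner who sees all the data can choose which records to sample and which path each one takes. The actual nodes know the network, but see only the data and messages that reach them. We determine the extra capacity they need to match the planner's sum of variances.

For positive integer weights of total at most $W$, a factor $O(\log NW)$ suffices on every network and every input, and this order is necessary in the worst case. Our general protocol uses shared randomness and an exhaustive-search decoder, and its estimates can be negative. When all capacities are large, a second protocol runs in polynomial time and delivers an ordinary VarOpt sample from each source. If sampling at threshold $T$ is known to fit the network, it needs a factor $(1+o(1))(1+\ln T)$. The leading constant is optimal for long keys.

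Both protocols use network coding. Protocols that only sample, merge and forward records can need a factor $\Omega(\sqrt N)$. Our planner does not merge equal keys from different sources in transit. We show that matching a planner who does can need a factor $\Omega(N^{1/3})$, even with coding.

## 1. INTRODUCTION

We study how to summarize weighted data that is scattered over a network. Each source holds keys with positive weights, and one key may occur at several sources. A collector wants a *weight summary*: a small set of keys with adjusted weights, whose sum over any selection of keys is an unbiased estimate of the true weight of that selection.

Traffic measurement gives an example. Suppose that each router exports flow records to two regional relays, and each relay has a narrow link to a central collector. A relay may receive far more records than it can pass on. Some of them can also reach the collector through an idle relay elsewhere, while others cannot. The relay should spend its link on the second kind, but it cannot tell the two apart.

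### 1.1 From Trees to Networks

Cohen, Duffield, Kaplan, Lund and Thorup [11] model resource constraints by an information flow tree. Each node adds up the summaries of its children and samples the sum down to the capacity of its outgoing edge. When keys are distinct and all capacities equal $k$, using VarOpt [12] at each node gives an optimal sample of size $k$ of the entire data. In that setting, local decisions lose nothing.

Section 7.5 of [11] proposes an extension to directed acyclic graphs and leaves it for future work. Here a new question arises. Several paths together have more capacity than any one of them, but the right way to share them depends on all the data. Can local decisions still exploit the capacity of every cut?

### 1.2 The Sample-and-Route Optimum

We compare protocols with a planner who knows the input. The planner chooses a random set of records that can be routed to the collector within the capacities, and uses the Horvitz-Thompson estimator [17]. We write OPT for the smallest sum of per-record variances obtainable in this way. For a single bottleneck of capacity $k$, this is the variance of VarOpt with $k$ samples. In general, the optimum samples different parts of the network at different rates.

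A protocol has *overhead* $\beta$ if it sends at most $\beta c_e$ words on each edge of capacity $c_e$. A word is long enough to hold one record. We ask for the smallest overhead at which a single protocol matches OPT on all inputs.

### 1.3 Contribution

Throughout, weights are positive integers, and the network and a bound $W$ on the total weight are known in advance.

- *Accuracy on every network:* With overhead $O(\log NW)$ and shared randomness, the collector obtains exactly unbiased estimates with non-positive covariances and sum of variances at most OPT (Theorem 5.4). The estimates may be negative, and the decoder is not efficient.
- *Efficiency for large capacities:* Suppose that the network has $v$ nodes, all capacities are at least $9v^2/\epsilon^3$, and sampling at threshold $T$ fits the network in expectation. The last condition always holds for $T=W$. Then overhead $(1+O(\epsilon))(1+\ln T)$ suffices to match OPT in polynomial time, with a nonnegative summary that preserves the total weight (Theorem 6.3).
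- *Tightness:* Overhead $\Omega(\log NW)$ is necessary on some networks, even for unit weights and distinct keys. For long keys the bound is $(1-o(1))\ln T$, however large the capacities are (Theorem 7.3).
- *Necessity of coding:* Protocols that sample, merge, split and copy records need overhead $\sqrt N/2$ on some networks to come within any factor of OPT (Theorem 7.4). This covers the extension proposed in [11].
- *A limit on aggregation:* If the planner may also merge equal keys in transit, then on some networks every protocol needs overhead $\Omega(N^{1/3})$ to compete (Theorem 7.5).

The main obstacle is overload. At a sampling rate that suits one part of the network, another part may produce far more records than its cuts can carry. Coding mixes these records into the messages of other sources. We show that the number of decoding errors is at most a constant times the number of records that do not fit. We then turn the errors into noise of mean zero, and bound its variance by OPT with a sampling inequality for matroids.

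Section 2 describes applications and Section 3 reviews related work. Section 4 defines the model. Sections 5 and 6 give the two protocols, and Section 7 proves the lower bounds.

## 2. APPLICATIONS

Measurement systems often connect a device to several relays for reliability. Sensor networks similarly offer many paths to a base station. In both cases the location of the load is least predictable during unusual events, which is when the measurements matter most. Our protocols need no forecast of where the records will appear.

As in [11], an edge can also represent storage between two moments in time. A cluster whose servers have bounded memories and exchange bounded messages unrolls into an acyclic network. A bound on the throughput of a node is represented by splitting it into two nodes joined by an edge. Feedback is impossible in such a network, since a server would need to know about data that has not yet arrived.

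## 3. RELATED WORK

### 3.1 Summarizing on Streams and Trees

VarOpt [8, 12, 24] minimizes the sum of variances among samples of a given size from aggregated data. The summarization algebra [11], mergeable summaries [1] and Unbiased Space Saving [25] handle repeated keys on streams and trees. Duplicate-insensitive synopses [21] can travel on several paths, but each link carries a whole synopsis. The extra paths then add robustness without adding their capacities. We know of no earlier variance guarantee in terms of all the cuts of a network.

### 3.2 Coding and Routing in Networks

Network coding [2, 16] delivers all the data when the source rates satisfy every cut constraint. Priority encoding [3] and priority random linear codes [19] protect data in layers, an idea that we use in Section 6. Network coding has also been studied for receivers that accept any given number of messages [7], and in combination with compressed sensing of correlated signals [14, 20]. These works do not compare unbiased estimates with the best plan for an arbitrary input.

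Oblivious routing in directed graphs can lose a square-root factor in congestion [5]. Theorem 7.4 is an analogue for protocols that may copy records and react to local load.

### 3.3 Origins of the Techniques

Lemma 5.1 uses the cut-counting argument for random network codes [16], and Lemma 5.2 follows the null space method of compressed sensing [10]. The telescoping estimator adapts an idea from recursive sketches [6] and unbiased multilevel simulation [22]. Bounding the fractional mass of a span by its rank, as in Lemma 5.3, is familiar from contention resolution [9]. Lemma 6.1 is a form of Fujishige's decomposition [15]. Theorem 7.3 uses the chain rule as in the area theorem for erasure codes [4]. Its logarithm is related to the one in lower bounds for sampling under deletions [18].

## 4. SUMMARIES ON NETWORKS

**Networks and data.** Let $G=(V,E)$ be a directed acyclic graph with positive integer capacities $c_e$ of total $c(E)$. It has $N$ sources and a collector $r$. The collector is not a source, and every source has a path to it. A *cut* is a set $X\subseteq V\setminus\{r\}$, and $c(X)$ is the capacity of the edges leaving $X$.

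Each source holds *records* with distinct keys from a finite universe $U$. Record $i$ has a positive integer weight $w_i$, and $\sum_i w_i\le W$, where $W\ge2$. The aggregate weight $w(u)$ of a key $u$ is the total weight of its records at all sources. We write $\mathcal R$ for the set of all records. For a set $R$ of objects located at sources, $R(X)$ denotes those located in $X$.

**Protocols.** Each node computes its outgoing messages from its data, its incoming messages and a shared random string. The protocol may depend on $G$, $c$, $U$ and $W$. A word has
$$b=\lceil\log_2(2\,|U|\,W\,|V|\,c(E))\rceil$$
bits, and we identify words with the field of size $q=2^b$. With overhead $\beta$, the message on edge $e$ has a fixed length of at most $\beta c_eb$ bits.

The collector outputs adjusted weights $A:U\to\mathbb R$ with $\mathsf E[A(u)]=w(u)$ for every key. We measure accuracy by
$$\Sigma V[A]=\sum_{u\in U}\mathrm{Var}[A(u)].$$
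The sum includes keys that are absent from the data. If covariances are non-positive, the variance of any selection is at most the sum of its per-key variances.

**Routable sets.** A set $R$ is *routable* if $|R(X)|\le c(X)$ for every cut. By the max-flow min-cut theorem, this means that its members can be sent to $r$ simultaneously. The routable sets are the independent sets of a matroid, called a gammoid [23]. Its rank function is
$$\rho(R)=|R|-\max_X\big(|R(X)|-c(X)\big).\tag{1}$$

**Definition 4.1.** *A* plan *is a vector $p\in(0,1]^{\mathcal R}$ such that $p(\mathcal R(X))\le c(X)$ for every cut $X$, where $p(R)=\sum_{i\in R}p_i$. We define*
$$\mathrm{OPT}=\min_{\text{plans }p}\ \sum_i w_i^2\,(1/p_i-1).$$

By (1), every plan satisfies
$$p(R)\le\rho(R)\quad\text{for all }R\subseteq\mathcal R.\tag{2}$$
Edmonds' description of the matroid polytope [23] then shows that $p$ is the vector of inclusion probabilities of a random routable set. Giving each delivered record the weight $w_i/p_i$ yields the variances in Definition 4.1.

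Conversely, an unbiased estimate of $w_i$ that is nonzero with probability at most $p_i$ has variance at least $w_i^2(1/p_i-1)$, by Cauchy-Schwarz. So for distinct keys, no scheme that delivers a routable set beats OPT. Proposition 7.2 shows that for long keys, coding does not help the planner either.

An input has *overload at most $T$* if $p_i=\min\{1,w_i/T\}$ is a plan. A cut containing a source has capacity at least 1, so every input has overload at most $W$.

## 5. CODED SUMMARIZATION

We first construct a code that tolerates overload. We then bound the overload of a random sample, and finally combine the two in an estimator.

### 5.1 Decoding under Overload

Give each source $W$ *slots*, making $M=NW$ in all. A *table* $x\in\mathbb F_q^M$ assigns a word to each slot. We encode each pair in $U\times\{1,\dots,W\}$ as a distinct nonzero word. A table is *valid* if all its nonzero entries encode such pairs. We write $S_x$ for the set of slots where $x$ is nonzero.

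The *input* of a node consists of its own slots and all the words it receives. In a linear code, every outgoing word is a linear combination of the input. The input of the collector is then a linear function $\Phi x$ of the table. Fix a positive integer $\gamma$.

**Lemma 5.1.** *There is a linear code with overhead $8\gamma+2$ such that, whenever $\Phi d=0$, some cut $X$ contains all of $S_d$ and satisfies $4\gamma\,c(X)\le|S_d|$.*

*Proof.* Let $\kappa=8\gamma+2$. Send $\kappa c_e$ words on each edge $e$, with independent uniform coefficients. Say that an edge *annihilates* $d$ if, on table $d$, its tail has nonzero input but the edge carries only zeros.

Fix $d$ and a set $Z$ of edges with total capacity $z\ge1$. Reveal the coefficients edge by edge, in topological order of the tails. An edge whose tail has nonzero input carries uniformly random words. Hence all edges of $Z$ annihilate $d$ with probability at most $q^{-\kappa z}$.

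There are at most $|E|^z\le q^z$ edge sets of capacity $z$. There are at most $(Mq)^{4\gamma z}\le q^{8\gamma z}$ tables with $|S_d|<4\gamma z$. Summing over $z$, the probability that some such set annihilates some such table is at most $\sum_{z\ge1}q^{-z}<1$. Fix a code for which this does not occur.

Now suppose $\Phi d=0$, and let $X$ be the set of nodes with nonzero input. It contains $S_d$ and excludes $r$. Every edge leaving $X$ annihilates $d$, so $|S_d|\ge4\gamma\,c(X)$. □

Define the *excess* of a table by
$$\mathrm{ex}(x)=\max_X\big(|S_x(X)|-\gamma\,c(X)\big).$$
By (1), this is the least number of entries that must be erased to make the rest routable with capacities $\gamma c$.

Given $\Phi x$, our decoder finds a valid table $y$ of minimum excess with $\Phi y=\Phi x$. It erases $\mathrm{ex}(y)$ entries to make the rest routable with capacities $\gamma c$, and returns the result $\hat x$. Ties are broken by a fixed rule. Let $\lambda$ be the least capacity of a cut that contains all the sources.

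**Lemma 5.2.** *For every valid $x$, the table $\hat x$ has at most $\gamma\lambda$ nonzero entries, and it differs from $x$ in at most $5\,\mathrm{ex}(x)$ slots.*

*Proof.* The first claim follows from routability. For the second, let $d=x-y$ and take $X$ from Lemma 5.1. Since $\mathrm{ex}(y)\le\mathrm{ex}(x)$,
$$|S_d|\le|S_x(X)|+|S_y(X)|\le2\gamma\,c(X)+2\,\mathrm{ex}(x)\le|S_d|/2+2\,\mathrm{ex}(x).$$
So $|S_d|\le4\,\mathrm{ex}(x)$. The erasures change at most $\mathrm{ex}(x)$ further slots. □

The collector does not learn which slots are wrong, and $\hat x$ may contain keys that no source holds.

### 5.2 The Excess of a Random Sample

The next lemma charges the excess to individual records. A record sampled at a small fraction $\delta$ of its planned rate is charged in proportion to $\delta^3$. The exponent must exceed 2 for our sum over sampling rates to converge.

**Lemma 5.3.** *Consider a matroid with rank function $\rho$, and a vector $p\ge0$ with $p(S)\le\rho(S)$ for every set $S$. Let $R$ contain each element $i$ independently, with probability at most $\delta_ip_i$. Then $R$ is the union of two independent sets and a set of expected size at most $\sum_ip_i\min\{\delta_i,\delta_i^3\}$.*

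*Proof.* Put all sampled elements with $\delta_i>1$ into the third set. They are covered by their own terms in the bound, so we may assume that all $\delta_i\le1$.

Order the elements by non-increasing $\delta_i$ and let $R_0=R$. Let $B_j$ be the set of all elements $i$ that are spanned by the members of $R_j$ preceding $i$, and let $R_{j+1}=R_j\cap B_j$. Each set $R_j\setminus R_{j+1}$ is independent. We claim that for every $a\ge0$,
$$\mathsf E\sum_{i\in R_{j+1}}\delta_i^a\ \le\ \mathsf E\sum_{i\in B_j}p_i\delta_i^{a+1}\ \le\ \mathsf E\sum_{i\in R_j}\delta_i^{a+1}.\tag{3}$$

The event $i\in B_j$ depends only on elements preceding $i$, so it is independent of the event $i\in R$. This gives the first inequality.

For the second, fix $t>0$. By the choice of order, the set $\{i\in B_j:\delta_i^{a+1}>t\}$ is spanned by $\{i\in R_j:\delta_i^{a+1}>t\}$. The $p$-mass of the former set is therefore at most the cardinality of the latter. Integrating over $t$ gives the inequality.

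Two applications of (3) give
$$\mathsf E|R_2|\le\mathsf E\sum_{i\in R_1}\delta_i\le\mathsf E\sum_{i\in R_0}\delta_i^2\le\sum_ip_i\delta_i^3.\qquad\square$$

### 5.3 An Unbiased Estimator

Set $\gamma=606$ and $L=\lceil\log_2(MW)\rceil$. We have not tried to optimize constants. The protocol has levels $0,\dots,L$.

A record with key $u$ and weight $\omega$ has *height* $h=\lfloor\log_2\omega\rfloor$. It is *exposed* at the levels $\ell\ge h$. For an exposed record, let $f_\ell(u,\omega)\in\mathbb R^U$ have the value $2^{\ell-h}\omega$ at $u$ and zero elsewhere. This value is less than $2^{\ell+1}$. For an unexposed record or an empty slot, let $f_\ell=0$.

The shared random string provides a multiplier $\xi_{a,\ell}$ for each slot $a$ and level $\ell$. Different levels are independent.

- For $\ell<L$, the multipliers are independent uniform signs.
- At level $L$, let $P$ be a uniformly random pair of slots with probability $M/(2M-2)$, and empty otherwise. Set $\xi_{a,L}=(M-1)\mathbf 1[a\in P]-1$.

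A given slot lies in $P$ with probability $1/(M-1)$, and two given slots do so with probability $1/(M-1)^2$. The multipliers at level $L$ are thus pairwise independent, with mean zero and variance $M-2$.

**Algorithm 1: Coded summarization.**

1. Each source puts its records into distinct slots. This defines the table $x_0$.
2. For $\ell<L$, the sources obtain $x_{\ell+1}$ from $x_\ell$ by erasing each record that is exposed at level $\ell$ and has $\xi_{a,\ell}=-1$.
3. Each of $x_0,\dots,x_L$ is sent with the code of Lemma 5.1. The entries $x_L(a)$ for $a\in P$ are also copied along all downstream edges, using two words per edge.
4. The collector decodes $\hat x_0,\dots,\hat x_L$ and outputs
$$A=(M-1)\sum_{a\in P}f_L(x_L(a))-\sum_{\ell=0}^L\sum_a\xi_{a,\ell}\,f_\ell(\hat x_\ell(a)).$$

The first term is a crude unbiased estimate based on at most two records. The second subtracts the collector's reconstruction of the noise introduced at each level.

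**Theorem 5.4.** *On every network, Algorithm 1 has overhead $O(\log NW)$. On every input, its output is unbiased, has non-positive covariances, has $O(\lambda\log NW)$ nonzero adjusted weights, and satisfies $\Sigma V[A]\le\mathrm{OPT}$. The adjusted weights may be negative.*

*Proof.* The overhead is at most $(L+1)(8\gamma+2)+2$. By Lemma 5.2, the output has at most $(L+1)\gamma\lambda+2$ nonzero entries.

*Mean and covariances.* Consider a slot $a$ holding a record of height $h$. The vector $f_h(x_h(a))$ is its true contribution to $w$. For $h\le\ell<L$,
$$f_{\ell+1}(x_{\ell+1}(a))=(1+\xi_{a,\ell})\,f_\ell(x_\ell(a)).$$
Its contribution to the first term of $A$ is $(1+\xi_{a,L})f_L(x_L(a))$. Telescoping gives
$$A-w=\sum_{\ell=0}^L\sum_a\xi_{a,\ell}\,z_{a,\ell},\qquad z_{a,\ell}=f_\ell(x_\ell(a))-f_\ell(\hat x_\ell(a)).$$

Both $x_\ell$ and $\hat x_\ell$ are determined by the multipliers below level $\ell$. Hence the terms of this sum have mean zero and are uncorrelated. So $A$ is unbiased, and its covariance matrix is
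$$\sum_{\ell,a}\mathrm{Var}[\xi_{a,\ell}]\ \mathsf E\big[z_{a,\ell}\,z_{a,\ell}^{\top}\big].$$
Each $z_{a,\ell}$ has at most one positive and one negative coordinate, so the off-diagonal entries are non-positive.

Moreover $\|z_{a,\ell}\|^2\le8\cdot4^\ell$, and $z_{a,\ell}=0$ if slot $a$ is decoded correctly at level $\ell$. Lemma 5.2 gives
$$\Sigma V[A]\le40\Big(\sum_{\ell<L}4^\ell\,\mathsf E[\mathrm{ex}(x_\ell)]+M4^L\,\mathsf E[\mathrm{ex}(x_L)]\Big).\tag{4}$$

*Comparison with the plan.* Let $p$ be an optimal plan, and set
$$p_i'=201p_i+w_i/W,\qquad t_i=w_i/p_i'\le W.$$
Then $p'(\mathcal R(X))\le202\,c(X)$ for every cut. In particular, the records with $p_i'\ge1$ form a routable set for capacities $202c$. Let $F$ be the set of the other records. On $F$, the vector $p'$ satisfies (2) for capacities $202c$.

Records survive to level $\ell$ independently. Record $i$ survives with probability at most $w_i/2^\ell=(t_i/2^\ell)\,p_i'$. Apply Lemma 5.3 to $F$ with $\delta_i=t_i/2^\ell$. A union of three sets routable for $202c$ is routable for $\gamma c$, so
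$$4^\ell\,\mathsf E[\mathrm{ex}(x_\ell)]\le\sum_{i\in F}p_i'\min\{t_i2^\ell,\ t_i^32^{-\ell}\}.$$

Splitting at $2^\ell=t_i$ gives two geometric series, and
$$\sum_{\ell\ge0}\min\{t_i2^\ell,\ t_i^32^{-\ell}\}\le4t_i^2.$$
For the last term of (4) we have $Mt_i^32^{-L}\le t_i^2$. Therefore
$$\Sigma V[A]\le200\sum_{i\in F}\frac{w_i^2}{p_i'}\le\frac{200}{201}\sum_{i\in F}\frac{w_i^2}{p_i}\le\sum_{i\in F}w_i^2\,\frac{1-p_i}{p_i}\le\mathrm{OPT}.$$
The third inequality holds because $p_i<1/201$ on $F$. □

## 6. EFFICIENT SUMMARIZATION FOR LARGE CAPACITIES

When capacities are large, the sources can afford to tell the collector how many records they send. Decoding then reduces to linear algebra, and the collector knows which records it has recovered.

We use the following facts from [12, Sections 2 and 3]. Given more than $k$ records, let $\tau$ solve $\sum_i\min\{1,w_i/\tau\}=k$. A VarOpt sample of size $k$ includes record $i$ with probability $\min\{1,w_i/\tau\}$ and gives it adjusted weight $\max\{w_i,\tau\}$. It preserves the total weight and has non-positive covariances. A sample of all the records has $\tau=0$. Reversing Tillé's elimination order [24] gives, in polynomial time, a random order of the records in which every nonempty prefix is a VarOpt sample.

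### 6.1 Bottlenecks and Partial Decoding

A cut $X$ is *tight* for a plan $p$ if $p(\mathcal R(X))=c(X)$.

**Lemma 6.1.** *Let $p$ be an optimal plan and $\tau>0$. There is a tight cut $X$ such that $p_i\le\min\{1,w_i/\tau\}$ for records in $X$, and $p_i\ge\min\{1,w_i/\tau\}$ for records outside $X$.*

*Proof.* The empty cut is tight. Since $c$ is submodular, tight cuts are closed under union and intersection. A record $i$ with $p_i<1$ lies in some tight cut, as otherwise $p_i$ could be increased. Let $X_i$ be the smallest such cut.

If another record $j$ lies in $X_i$, we can move a small amount of probability from $j$ to $i$ and still have a plan. The derivative of the objective in $p_i$ is $-(w_i/p_i)^2$, so optimality implies $w_j/p_j\ge w_i/p_i$.

Let $X$ be the union of the cuts $X_i$ over all $i$ with $p_i<1$ and $w_i/p_i\ge\tau$. Every record $j$ in $X$ has $w_j/p_j\ge\tau$. Every record $j$ outside has $p_j=1$ or $w_j/p_j<\tau$. □

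Let $v=|V|$. A *packet* is a block of $g=4v$ words, viewed as an element of the field of size $q^g$. Suppose that edge $e$ carries $C_e$ packets, where $\sum_eC_e\le q$. Source $s$ has $\nu_s\le W$ packets to send, which occupy the first $\nu_s$ of its $W$ input positions.

**Lemma 6.2.** *With probability at least $1-1/q$, a random linear code has the following property for all vectors $\nu$ and all cuts $X$. If*
$$\sum_{s\in Y\setminus X}\nu_s\le C(Y)-C(X)\quad\text{for every cut }Y\supseteq X,\tag{5}$$
*then $\nu$ and the collector's input determine the packets of all sources outside $X$.*

*Proof.* Fix $\nu$ and $X$ satisfying (5). The collector's input is a linear function of the $C(X)$ packets on edges leaving $X$ and the packets of sources outside $X$. It suffices to make this function injective.

Delete $X$ and add a node $\sigma$, which becomes the tail of all edges that left $X$. Add $\nu_s$ unit edges from $\sigma$ to each source $s\notin X$. For a cut $Y\supseteq X$, the set $\{\sigma\}\cup(Y\setminus X)$ has outgoing capacity
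$$C(Y)+\sum_{s\notin Y}\nu_s\ \ge\ C(X)+\sum_{s\notin X}\nu_s.$$
So an integral flow to $r$ saturates all edges leaving $\sigma$. Coefficients that route packets along this flow make the function injective.

Some maximal minor of its matrix is therefore a nonzero polynomial in the coefficients. The minor has at most $q$ rows and its entries have degree at most $v$. By the Schwartz-Zippel lemma, it vanishes with probability at most $vq/q^{4v}$. There are at most $2^v(W+1)^N\le q^{2v}$ pairs $(\nu,X)$. The total failure probability is at most $vq^{1-2v}\le1/q$. □

### 6.2 Sending Nested Samples

**Theorem 6.3.** *Let $0<\epsilon\le1$ and $1\le T\le W$, and suppose that all capacities are at least $9v^2/\epsilon^3$. There is a protocol with overhead $(1+O(\epsilon))(1+\ln T)$ that has the following guarantee on every input with overload at most $T$.*

*Its output is a sum of independent VarOpt samples, one from each nonempty source, and $\Sigma V[A]\le\mathrm{OPT}$. In particular, $A$ is unbiased and nonnegative, preserves the total weight, and has non-positive covariances. Given codes as in Lemma 6.2, all computations take time polynomial in the sizes of the data, the network and the messages.*

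*Proof.* Let $m=\lceil8v^2/\epsilon^2\rceil$. Round all capacities up to multiples of $m$. This multiplies them by at most $1+\epsilon$ and does not increase OPT. From now on $c$ denotes the rounded capacities, and $p$ is an optimal plan for them.

*The protocol.* Let $\tau_j=T/(1+\epsilon)^j$ for $0\le j\le J$, where $J=\lceil\ln T/\ln(1+\epsilon)\rceil$. For each source $s$, define
$$n_s(\tau)=\sum_{i\text{ at }s}\min\{1,w_i/\tau\},\qquad k_{s,j}=\lceil n_s(\tau_j)\rceil,\qquad k_{s,-1}=0.$$
Each source independently orders its records so that every prefix is a VarOpt sample. Its *band* $j$ consists of positions $k_{s,j-1}+1,\dots,k_{s,j}$. Since $\tau_J\le1$, the bands cover all its records. It packs each band into packets of $g$ records, padding the last packet.

Let $\epsilon_0=1$, and $\epsilon_j=\epsilon$ for $j\ge1$. Band $j$ is sent with a code from Lemma 6.2, using
$$C_e=(c_e/m)\big(\lceil\epsilon_jm/g\rceil+2N\big)$$
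packets on edge $e$. Since $(2N+1)g\le8v^2\le\epsilon^2m$, this is at most $(\epsilon_j+\epsilon^2)c_e$ words. As $g\ge8$, the number $C_e$ is at most the original capacity of $e$, so the lemma applies.

Each source also announces every $k_{s,j}$ and the threshold of the corresponding VarOpt sample. The threshold is a ratio of two integers of size at most $W$. Copying all announcements downstream takes $3N(J+1)\le\epsilon^2c_e(J+1)$ words per edge. The overhead with respect to the rounded capacities is thus at most
$$1+2\epsilon^2+J(\epsilon+2\epsilon^2)=(1+O(\epsilon))(1+\ln T).$$

For each band, the collector forms the matrix that maps the occupied input positions to the packets it receives. Band $j$ of source $s$ is *decodable* if every vector in the kernel of this matrix vanishes on the packets of $s$. Gaussian elimination identifies and recovers such bands. For each source, the collector keeps the bands preceding its first undecodable band. It adds up the resulting VarOpt samples.

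*Which bands are decodable.* For $j\ge1$, let $X_j$ be the cut from Lemma 6.1 for $\tau=\tau_{j-1}$. We claim that band $j$ is decodable for every source $s\notin X_j$.

Since $n_s(\tau_j)\le(1+\epsilon)n_s(\tau_{j-1})$, the band has at most $\epsilon n_s(\tau_{j-1})+1$ records. Lemma 6.1 gives $n_s(\tau_{j-1})\le p(\mathcal R(\{s\}))$. So its number of packets satisfies
$$\nu_s\le\epsilon\,p(\mathcal R(\{s\}))/g+2.$$

Take a cut $Y\supseteq X_j$ and let $d=(c(Y)-c(X_j))/m$, which is an integer. Tightness of $X_j$ gives $p(\mathcal R(Y\setminus X_j))\le dm$, so $d\ge0$. If $d=0$, then $Y\setminus X_j$ holds no records and (5) is immediate. If $d\ge1$, then
$$\sum_{s\in Y\setminus X_j}\nu_s\le\epsilon dm/g+2N\le C(Y)-C(X_j).$$
Lemma 6.2 proves the claim. The same calculation shows that band 0 is decodable for every source. It uses the empty cut, the plan $\min\{1,w_i/T\}$, and $\epsilon_0$ in place of $\epsilon$.

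*Variance.* Decodability depends on the band sizes and the codes, and not on the random orders. So for a fixed input, each source contributes a prefix of fixed length, which is a VarOpt sample.

If all bands of $s$ are decodable, its records have zero variance. Otherwise, let $j\ge1$ be its first undecodable band. Then $s\in X_j$. Its sample has size $k_{s,j-1}\ge n_s(\tau_{j-1})$, so it includes each record $i$ with probability at least $\min\{1,w_i/\tau_{j-1}\}$. By Lemma 6.1 this is at least $p_i$. Variances add over the independent sources, and therefore $\Sigma V[A]\le\mathrm{OPT}$. □

## 7. LOWER BOUNDS

Our three lower bounds on overhead use the two-relay arrangement of the introduction. The *grid network* $\Gamma(m,n,c)$ has a source at each cell of an $m\times n$ array, a relay for each row, and a relay for each column. Each source has an edge to its row relay and an edge to its column relay. Each relay has an edge to the collector. All capacities equal $c$.

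We write $\mathsf H$ for entropy and $\mathsf I$ for mutual information, in bits. We repeatedly use the fact that $\sum_i\mathsf I(K_i;Y)\le\mathsf I(K_1,K_2,\dots;Y)$ when the $K_i$ are independent, together with its conditional version [13].

### 7.1 Variance and Information

Small variance forces the collector to learn the names of keys. For an integer $Q$ and a parameter $0<\eta<1$, define the decreasing function
$$\phi(S)=(1-\eta)^2\log_2\frac{\eta^2(1-\eta)^2Q}{\mathrm e\,S^2}.$$

**Lemma 7.1.** *Let $K$ be uniform on $[Q]=\{1,\dots,Q\}$. Let $a:[Q]\to\mathbb R$ be a random function with $\mathsf E[a(K)]=1$ and $\mathsf E\sum_ua(u)^2\le S$. Then $\mathsf I(K;a)\ge\phi(S)/S$.*

*Proof.* We may assume $\phi(S)>0$. Let $\Lambda=\{u:a(u)>\eta\}$ and $\pi=\Pr[K\in\Lambda]$. Cauchy-Schwarz gives $1\le\eta+\sqrt{\pi S}$, so $\pi\ge(1-\eta)^2/S$.

If $K$ and $a$ were independent with the same marginals, this event would have probability $\pi'=\mathsf E|\Lambda|/Q\le S/(\eta^2Q)$. Data processing for relative entropy gives
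$$\mathsf I(K;a)\ge\pi\log_2\frac{\pi}{\pi'}+(1-\pi)\log_2(1-\pi)\ge\pi\log_2\frac{\pi}{\mathrm e\,\pi'}\ge\frac{\phi(S)}S.\qquad\square$$

This justifies OPT as a benchmark for coded protocols as well.

**Proposition 7.2.** *Fix a network and the locations and weights of the records. Let record $i$ have key $(i,K_i)$, where $K_i\in[Q]$. Every protocol with overhead 1, even one designed for these locations and weights, has $\Sigma V\ge\mathrm{OPT}-o(1)$ for some choice of keys, as $Q\to\infty$.*

*Proof.* Choose the $K_i$ independently and uniformly. Let $S_i=\mathsf E\sum_u(A(i,u)/w_i)^2\ge1$. The expected value of $\Sigma V$ is $\sum_iw_i^2(S_i-1)$. We may assume that this is at most OPT, so that $S_i\le1+\mathrm{OPT}$.

For a cut $X$, the output is determined by the random string, the keys outside $X$, and the $c(X)b$ bits leaving $X$. Hence
$$\sum_{i\in\mathcal R(X)}\mathsf I(K_i;A)\le c(X)\,b.$$
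Let $\theta=\phi(1+\mathrm{OPT})/b$, which lies in $(0,1]$ for large $Q$. By Lemma 7.1, $p_i=\theta/S_i$ is a plan. Thus $\sum_iw_i^2S_i\ge\theta\,(\mathrm{OPT}+\sum_iw_i^2)$. Finally, $\theta\to(1-\eta)^2$ as $Q\to\infty$, and $\eta$ is arbitrary. □

### 7.2 The Cost of Not Knowing the Load

**Theorem 7.3.** *Let $D\ge2$ and $c\ge1$ be integers, and let $1\le\alpha\le D$. Consider $\Gamma(D^3,D^4,c)$ with $W=D^4c$, where a key consists of a cell, an index in $[c]$ and a label in $[Q]$. Suppose that a protocol with overhead $\beta$ has $\Sigma V\le\alpha\,\mathrm{OPT}$ on all inputs with unit weights, distinct keys and overload at most $D$. Then*
$$\alpha\beta\ge\frac{\phi(D^2)}b\,\ln D.$$
*In particular:*

*(i) For $c=1$ and $Q=D^8$, words have $O(\log N)$ bits and $\alpha\beta=\Omega(\log NW)$.*

*(ii) For any fixed $c$ and $T=D$, we have $\alpha\beta\ge(1-o(1))\ln T$ as $Q\to\infty$.*

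*Proof.* Let $m=D^3$ and $\phi=\phi(D^2)$. We may assume $\phi>0$.

*The inputs.* For each $t\in[D]$ we define a random input. Choose a list of $t$ *shared* columns, and for each row a list of $D-t$ *private* columns. The lists are uniformly random, subject to all these columns being distinct. In each row, occupy the cells in the shared columns and in its own private columns. Each occupied cell receives $c$ unit records, one for each index, with independent uniform labels.

Sampling every record with probability $1/D$ and using only the row relays shows that the overload is at most $D$. A better plan sends all private cells through their columns, and samples the shared cells through their rows with probability $1/t$. Hence
$$\mathrm{OPT}\le mtc\,(t-1).$$

Let $Z$ consist of the random string, the column lists and all labels in private cells. Let $\mu_i$ be the message of row relay $i$, and write $\mu=(\mu_1,\dots,\mu_m)$. Let $\mu'$ consist of the messages of the shared columns. The output is a function of $(Z,\mu,\mu')$. Let $K_{ij}$ be the vector of labels in the $j$th shared cell of row $i$.

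*Information needed.* Pick one of the $mtc$ records in shared cells uniformly at random. Let $K$ be its label, and let $a(u)$ be the adjusted weight of the key with the same cell and index and with label $u$. Unbiasedness gives $\mathsf E[a(K)]=1$. The variance guarantee gives
$$\mathsf E\sum_ua(u)^2\le1+\alpha(t-1)\le\alpha t\le D^2.$$
By Lemma 7.1, $\mathsf I(K;a)\ge\phi/(\alpha t)$. The label $K$ is independent of $Z$ and of the choice of record. So this bound also holds for the average, over the $mtc$ records, of the information that $(\mu,\mu')$ gives about a label conditioned on $Z$. Grouping the independent labels by cell, we get
$$\sum_{i=1}^m\sum_{j=1}^t\mathsf I(K_{ij};\mu,\mu'\mid Z)\ge mc\,\phi/\alpha.\tag{6}$$

*Information from the rows.* Fix a row $i$. Let $\sigma$ list its shared columns followed by its private columns, and let $\Lambda_1,\dots,\Lambda_D$ be the label vectors of these cells. For every $t$, the list $\sigma$ is a uniformly random sequence of $D$ distinct columns. The joint distribution of $\sigma$, the label vectors, the random string $\zeta$ and $\mu_i$ therefore does not depend on $t$. Define
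$$e_{i,t}=\mathsf I(\Lambda_t;\mu_i\mid\zeta,\sigma,\Lambda_{t+1},\dots,\Lambda_D).$$
The chain rule gives
$$\sum_{t=1}^De_{i,t}\le\mathsf H(\mu_i)\le\beta cb.\tag{7}$$
The message $\mu_i$ depends on the contents of the row, and not on the order in which $\sigma$ lists its cells. Different rows are independent given $Z$. Consequently $\mathsf I(K_{ij};\mu\mid Z)=e_{i,t}$ for every $j\le t$.

*Information from the columns.* Given $(Z,\mu)$, the labels of different rows are still independent. For each $j\le t$,
$$\sum_i\mathsf I(K_{ij};\mu'\mid Z,\mu)\le\mathsf H(\mu')\le t\beta cb.$$

Substitute both contributions into (6) and divide by $mt$:
$$\frac{c\,\phi}{\alpha t}\le\frac1m\sum_ie_{i,t}+\frac{t\beta cb}m.$$
Summing over $t$ and using (7) gives
$$\frac{c\,\phi}\alpha\sum_{t=1}^D\frac1t\le\beta cb\Big(1+\frac1D\Big).$$
The harmonic sum is at least $\ln D+1/2\ge(1+1/D)\ln D$. This proves the main bound.

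For (i), take $\eta=1/2$. Then $\phi$, $b$ and $\log NW$ are all $\Theta(\log D)$. For (ii), $\phi/b\to(1-\eta)^2$, and $\eta$ is arbitrary. □

Part (i) matches Theorem 5.4. In part (ii) we may take $c$ as large as Theorem 6.3 requires, so the leading constant of that theorem is optimal. Both parts also show that at constant overhead, the variance must sometimes exceed OPT by a logarithmic factor.

### 7.3 The Cost of Not Coding

In a *forwarding protocol* with overhead $\beta$, the message on edge $e$ lists at most $\beta c_e$ keys. Each must be a key that the sender holds or has received in a list. The message may also contain adjusted weights and unlimited side information. The output is zero on every key that is not listed in a message to the collector. The summarization algebra of [11] is of this form, with any rule for splitting or copying summaries.

**Theorem 7.4.** *On $\Gamma(n,n,1)$, with one possible key per cell and $W=2n$, every forwarding protocol with overhead $\beta$ has an input with $\mathrm{OPT}=0$ and $\Sigma V\ge n/(2\beta)-1$. A bounded ratio to OPT therefore requires $\beta\ge\sqrt N/2$.*

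*Proof.* Choose a row $i$ and a column $j$ independently and uniformly. Put one unit record in each cell of that row and that column. The record at $(i,j)$ can use row $i$. The other records in row $i$ can use their columns, and the other records in column $j$ can use their rows. So $\mathrm{OPT}=0$.

The input of row relay $i$ is independent of $j$. It therefore lists the key at $(i,j)$ with probability at most $\beta/n$. The same holds for column relay $j$. For some $(i,j)$, this key reaches the collector with probability at most $2\beta/n$. Its unbiased estimate then has variance at least $n/(2\beta)-1$. □

### 7.4 The Cost of Unknown Repetitions

A plan routes records separately even when their keys agree. A stronger planner could direct equal keys to a common node and add their weights there. No protocol can match this planner on all networks with polylogarithmic overhead.

**Theorem 7.5.** *There is a constant $\beta_0>0$ with the following property for all large $D$. Consider $\Gamma(D^2,D,1)$, with $N=|U|=D^3$ and $W=D^4$. Every protocol with overhead at most $\beta_0N^{1/3}$ has $\Sigma V=\Omega(N)$ on some input that a merging planner delivers exactly, with one record per edge.*

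*Proof.* Let $m=D^2$ and $U=[D]\times\mathbb Z_m$. Choose a column $j^*$ and offsets $o_1,\dots,o_D\in\mathbb Z_m$, independently and uniformly. Each cell $(i,j)$ holds one record. Its key is $(j,o_j)$ if $j\ne j^*$, and $(j,o_j+i)$ if $j=j^*$. The weights $x_{ij}$ are independent and uniform on $[D]$.

The planner lets each column $j\ne j^*$ send its single key with the column sum. Each row sends its record from column $j^*$. The collector learns $w$ exactly.

Now consider a protocol with overhead $\beta$. Let $Z$ consist of the random string, $j^*$ and the offsets. The keys in any one row are independent of $j^*$. Given those keys and the random string, the row's message $\mu_i$ has at most $\beta b$ bits of information about its $D$ independent weights. Averaging over $j^*$ gives
$$\mathsf I(x_{ij^*};\mu_i\mid Z)\le\beta b/D.$$
The rows are independent given $Z$, and the columns send at most $D\beta b$ bits in total. Given $Z$, the collector's messages therefore contain at most
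$$m\beta b/D+D\beta b=2D\beta b$$
bits of information about the weights in column $j^*$.

Since $b=O(\log D)$, we can choose $\beta_0$ so that this is at most $(m/2)\log_2D$ whenever $\beta\le\beta_0D$. Given $Z$ and the messages, the $m$ weights then have average entropy at least $\frac12\log_2D$.

An integer random variable with variance $s$ has entropy at most $\frac12\log_2(2\pi\mathrm e(s+1/12))$ [13]. By concavity, any estimates of these weights have average squared error at least $D/(2\pi\mathrm e)-1/12$. Each of them is the entire weight of its key. So the expected value of $\Sigma V$ is $\Omega(mD)=\Omega(N)$, and some input attains it. □

## 8. CONCLUSION

On any acyclic network, nodes without feedback can match the variance of the best sample-and-route plan for the input. The worst-case price is a logarithmic factor in capacity. For large capacities and long keys, it is asymptotically the natural logarithm of the overload. The price becomes polynomial if coding is forbidden, or if the planner may merge equal keys in transit.

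Two questions remain for small capacities. We do not know whether the guarantee of Theorem 5.4 can be met with a polynomial-time decoder, or whether it can be met with nonnegative adjusted weights.
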